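# Temporary departures and a bargaining foundation for the Shapley NTU value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley's value for games with nontransferable utility (NTU) is computed as if utility could be transferred, at rates that the solution itself determines. The bargaining model of Hart and Mas-Colell, in which a rejected proposer may be excluded for good, leads to a different value. We show that Shapley's value emerges when the proposer leaves for one period only, and those who stay can sign a draft agreement that she may veto on her return.

We consider monotone games with convex, compactly generated feasible sets and a smooth, nonlevel frontier for the grand coalition. Stationary equilibria exist for patient players, and their payoffs approach the set of Shapley NTU values as the discount factor tends to one. Conversely, every regular value is such a limit. Within this class, all values are regular for almost every positive translate of the grand coalition's feasible set. The proof represents equilibrium payoffs as path integrals of an edge flow on the coalition graph. It also applies to the grand-coalition Hodge-Shapley values of log-supermodular heat-bath processes.

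## 1. Introduction

The value of Shapley (1953) is the standard way to divide a surplus when utility is transferable (TU). Shapley (1969) extended it to NTU games, and this extension has been applied to markets (Aumann, 1975) and to taxation (Aumann and Kurz, 1977). One attaches weights to the players' utilities, pretends that every coalition can transfer weighted utility freely, and computes the Shapley value. The weights are then adjusted until the outcome is feasible without any transfer.

The construction has an axiomatic basis (Aumann, 1985a), but its meaning has long been disputed (Roth, 1980; Shafer, 1980; Aumann, 1985b). A partial coalition is credited with transfers that it cannot make, at rates read off the frontier of another coalition. It is natural to ask whether players who actually bargain would ever arrive at this outcome.

For TU games, several bargaining models lead to the Shapley value (Gul, 1989; Hart and Mas-Colell, 1996; Pérez-Castrillo and Wettstein, 2001). For NTU games, however, Hart and Mas-Colell found that their model selects the consistent value of Maschler and Owen (1992). Vidal-Puga (2008) obtained the Shapley NTU value when the grand coalition can transfer utility at fixed rates, so that the weights are given in advance. We know of no bargaining model that yields it in general games with a curved frontier, where the weights must be determined in equilibrium.

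The aim of this paper is to give such a model. We start from two ideas in Lim (2022): a player who leaves a coalition may later rejoin it, and payoffs can be written as path integrals of general edge flows. We accordingly make the departures in Hart and Mas-Colell's game temporary, and let the remaining players sign a draft for the grand coalition. The rules mention neither utility weights nor side payments.

For monotone games with convex, compactly generated feasible sets and a smooth, nonlevel grand-coalition frontier, we prove that all stationary equilibrium payoffs approach Shapley NTU values as the players become patient. Generically, in the sense of Theorem 3.2, the limits are exactly the Shapley NTU values. The transfers in Shapley's definition are then real: a coalition settles the account of one period by a small change in the long-run agreement, and small changes trade at the grand coalition's rates.

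Section 2 reviews the NTU value. Section 3 describes the game and states the main theorems. Section 4 expresses equilibrium payoffs as path integrals and proves convergence. Section 5 treats Hodge-Shapley values. Section 6 concludes, and Section 7 contains the remaining proofs.

## 2. Review of the Shapley NTU value

Let $N=\{1,\dots,n\}$ with $n\ge2$. We identify $\mathbb R^S$ with the vectors in $\mathbb R^N$ that vanish outside $S$. We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, $\Delta$ for the probability simplex, and $|\cdot|$ for the maximum norm. The coordinatewise product is $\lambda\circ x$, and $x\gg0$ means that all coordinates are positive.

An NTU game assigns a feasible set $V(S)\subseteq\mathbb R^S$ to each coalition, with $V(\emptyset)=\{0\}$. We assume the following throughout.

**A1** (convexity). $V(S)=K_S-\mathbb R^S_+$ for a nonempty compact convex set $K_S\subseteq\mathbb R^S$.

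**A2** (monotonicity). $V(S)\subseteq V(T)$ whenever $S\subseteq T$.

**A3** (smooth, nonlevel frontier). At each point $x$ of $P:=\partial V(N)\cap\mathbb R^N_+$, the set $V(N)$ has exactly one outer normal $\lambda(x)\in\Delta$, and $\lambda(x)\gg0$.

The set $P$ is compact, and $\lambda(\cdot)$ is continuous on it. No smoothness is required of partial coalitions. Each $\lambda\in\Delta$ defines a monotone TU game
$$v_\lambda(S)=\max\{\lambda\cdot y: y\in V(S)\}.$$

A *departure rule* $p$ assigns to each nonempty $S$ a strictly positive probability vector $(p^S_i)_{i\in S}$. It defines a Markov chain on the coalition graph that moves from $S$ to $S\setminus i$ with probability $p_i^S$. Let $\theta(S,i)>0$ be the probability that the chain started at $N$ makes this move. The expected path integral of player $i$'s marginal contributions is
$$\phi^p_i(v)=\sum_{S\ni i}\theta(S,i)\big(v(S)-v(S\setminus i)\big).\tag{2.1}$$
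This is a random-order value (Weber, 1988), and $\sum_i\phi_i^p(v)=v(N)$. For the *uniform* rule $p^S_i=1/|S|$, it is the Shapley value.

**Definition 2.1.** A vector $x\in V(N)$ is a *$p$-value* of $V$ if $\lambda\circ x=\phi^p(v_\lambda)$ for some $\lambda\in\Delta$ with $\lambda\gg0$. For uniform $p$, it is a *Shapley NTU value*.

Summing the coordinates gives $\lambda\cdot x=v_\lambda(N)$, and A2 gives $x\ge0$. The $p$-values are therefore the zeros of the continuous map
$$F:P\to\mathbf 1^\perp,\qquad F(x)=\lambda(x)\circ x-\phi^p(v_{\lambda(x)}).\tag{2.2}$$
We call a $p$-value $x$ *regular* if $x\gg0$ and $x$ is an isolated zero of $F$ with nonzero local Brouwer degree. Orthogonal projection onto $\mathbf 1^\perp$ serves as a chart for $P$ near $x$. For instance, a positive value at which $F$ has an invertible derivative is regular.

**Example 2.1** (Roth's game). Let $n=3$ and $0<a<\frac12$. A single player obtains $0$. The feasible sets of the three pairs are generated by the points
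$$y^{12}=(\tfrac12,\tfrac12,0),\qquad y^{13}=(a,0,1-a),\qquad y^{23}=(0,a,1-a),$$
and $K_N$ is their convex hull. Equal weights make $v_\lambda$ symmetric, so $(\frac13,\frac13,\frac13)$ is a Shapley NTU value. Roth (1980) objected that this ignores player 3's inability to share the proceeds of a pair equally with her partner.

## 3. Bargaining with temporary departures

Fix a departure rule $p$, a discount factor $\delta\in(0,1)$, and $\rho\in[0,1)$. Time consists of days $t=0,1,\dots$. A stream of daily payoff vectors $y_t$ is worth $(1-\delta)\sum_t\delta^ty_t$, and each player maximizes her expected payoff.

A *fresh start* puts all players at the table. Day $0$ begins with a fresh start, and play proceeds as follows.

1. **Proposal.** When $S$ is at the table, a proposer $i\in S$ is drawn with probability $p^S_i$. She proposes a pair $(y,z)\in V(S)\times V(N)$. The other members of $S$ vote in a fixed order.
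2. **Rejection.** The first negative vote defeats the proposal. With probability $\rho$ the table is unchanged, and otherwise $i$ leaves for the day. A new round follows at once.
3. **Agreement.** If nobody objects, which is automatic when $S=\{i\}$, today's payoff is $y$. In particular, absent players receive $0$. The members of $S$ sign $z$ as a *draft*.
4. **Return.** The next morning the absent players, if any, return and vote on $z$ in a fixed order. If none vetoes it, $z$ is the payoff on that day and every later day. Otherwise the draft is void, and that day begins with a fresh start.

Thus a coalition can bind its own members to a draft. It cannot impose the draft on anyone else, nor exclude anyone beyond the day.

A *stationary equilibrium* is a subgame perfect equilibrium, possibly in mixed strategies, in which each action depends only on the current table, proposer and proposal. In a return vote these refer to the agreement being voted on. Let $\mathcal E(\delta,\rho)$ be the set of stationary equilibrium payoffs.

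**Theorem 3.1.** *Let $V$ satisfy A1–A3, and let $p$ be a departure rule.*

*(a) There is $\delta_0<1$ such that $\mathcal E(\delta,\rho)$ is nonempty for all $\delta\ge\delta_0$ and all $\rho$.*

*(b) As $\delta\to1$, the supremum over $x\in\mathcal E(\delta,\rho)$ of the distance from $x$ to the set of $p$-values tends to zero, uniformly in $\rho$.*

*In particular, when proposers are drawn uniformly, every limit of stationary equilibrium payoffs as $\delta\to1$ is a Shapley NTU value.*

A game may have several values, so we also need a converse. For $u\gg0$, let $V^u$ be the game obtained by replacing $V(N)$ with $V(N)+u$. It satisfies A1 and A2. If the condition in A3 holds on a neighborhood of $P$ in $\partial V(N)$, then $V^u$ also satisfies A3 for all small $u$.

**Theorem 3.2.** *Let $V$ satisfy A1–A3, and let $p$ be a departure rule.*

*(a) If $x^*$ is a regular $p$-value, its distance to $\mathcal E(\delta,\rho)$ tends to zero as $\delta\to1$, uniformly in $\rho$.*

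*(b) For Lebesgue almost every $u\gg0$ such that $V^u$ satisfies A3, the game $V^u$ has finitely many $p$-values, all regular. For these games, $\mathcal E(\delta,\rho)$ converges to the set of $p$-values in Hausdorff distance as $\delta\to1$.*

**Example 3.1** (Roth's game, continued). This game has kinks away from its value, so A3 fails, but an equilibrium can be checked directly. Take uniform $p$, $\rho=0$, $x=(\frac13,\frac13,\frac13)$ and $\varepsilon=(1-\delta)/\delta$. The proposals are as follows.

- A lone player proposes $(0,x)$.
- In a pair $S$, player $i$ proposes $y=y^S$ and $z=x+\varepsilon(e_i-y^S)$.
- At the full table, player $i$ proposes $y=x$ and $z=x+\varepsilon\big(\frac12(\mathbf 1-e_i)-x\big)$.

Voters accept whenever they weakly gain by doing so. The drafts are feasible for $\delta$ near $1$, because $x$ lies in the relative interior of $K_N$. Each proposal maximizes the sum of payoffs and leaves every voter indifferent, so no other acceptable proposal is better for the proposer. A rejection gives her $\delta/3$, which is no better either. The equilibrium payoff is exactly $x$. Player 3 cannot pay her partner today, and she pays through the draft.

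**Remark 3.1** (Hart and Mas-Colell's model). At $\delta=0$ only the first day matters, and with uniform $p$ our rules reduce to those of Hart and Mas-Colell (1996). They show that, for monotone games in which all frontiers are smooth and nonlevel, the limits of stationary equilibrium payoffs as $\rho\to1$ are consistent values. Each coalition then compares utilities at the normal to its own frontier. By Theorem 3.1, short absences together with drafts replace these normals by that of the grand coalition, whatever $\rho$ is.

**Remark 3.2** (Other antecedents). In the protocol of Vidal-Puga (2008), a coalition grows in random order and settles in advance the payoffs of larger coalitions. Our drafts are a version of this device. His result uses transfers at fixed rates in $V(N)$. Here the adjustments are of order $1-\delta$, so a tangent plane suffices.

The geometric fact that adding a flat game to $V$ produces the transfer game $v_\lambda$ underlies the axiomatization of Aumann (1985a). When partial coalitions can obtain nothing, the Shapley NTU value is the Nash solution, and our limit is of the kind studied by Binmore, Rubinstein and Wolinsky (1986).

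## 4. Equilibrium payoffs as path integrals

Choose $R>0$ with $|y|\le R$ for all $y\in\bigcup_SK_S$, and put $\varepsilon=(1-\delta)/\delta$. Define
$$g(z)=\max_{\mu\in\Delta}\big(\mu\cdot z-v_\mu(N)\big).$$
This function is convex, nondecreasing and $1$-Lipschitz. It satisfies $g(z+t\mathbf 1)=g(z)+t$ and $V(N)=\{g\le0\}$. When $g(z)=0$, the subdifferential $\partial g(z)$ is the set of outer normals to $V(N)$ at $z$ that lie in $\Delta$.

Suppose a fresh start is worth $x$. An idle day followed by a fresh start is worth $\delta x$, so we write payoffs as $\delta x+(1-\delta)b$ and call $b$ the *gain*. Receiving $y$ today and $z$ afterwards has gain $b$ exactly when $z=x+\varepsilon(b-y)$. Hence $b$ is the gain of some pair in $V(S)\times V(N)$ if and only if $H_S(x,b)\le0$, where
$$H_S(x,b)=\frac1\varepsilon\min_{y\in K_S}g\big(x+\varepsilon(b-y)\big).\tag{4.1}$$

The minimum is unchanged if $y$ ranges over $V(S)$. Thus $H_S$ is continuous, it is convex and nondecreasing in $b$, and $H_T\le H_S$ for $S\subseteq T$. We also have
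$$H_\emptyset(x,0)=g(x)/\varepsilon,\qquad g(x)\le\delta\varepsilon\,H_N(x,x).\tag{4.2}$$
The inequality follows from convexity of $g$, since $x=\delta\big(x+\varepsilon(x-y)\big)+(1-\delta)y$ and $g(y)\le0$ on $K_N$.

Now let $m=(m^S_i)_{i\in S\subseteq N}$ be an edge flow on the coalition graph. We think of $m_i^S$ as the rent that $i$ earns by proposing at $S$. Put $b^\emptyset=0$, and define recursively
$$d^{S,i}=b^{S\setminus i}+m^S_ie_i,\qquad b^S=\sum_{i\in S}p^S_i\,d^{S,i},\qquad b^{S,i}=\rho\, b^S+(1-\rho)\,d^{S,i}.\tag{4.3}$$
Then $b^S=\sum_ip_i^Sb^{S,i}$, and $b^N$ is an expected path integral:
$$b^N_i=\sum_{S\ni i}\theta(S,i)\,m^S_i.\tag{4.4}$$

**Proposition 4.1.** *There is $\delta_0<1$ such that the following holds for all $\delta\ge\delta_0$ and all $\rho$. A vector $x$ belongs to $\mathcal E(\delta,\rho)$ if and only if some $m\ge0$ satisfies*
$$x=b^N,\qquad H_S(x,b^{S,i})=0\quad\text{for all }i\in S\subseteq N.\tag{4.5}$$
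*Moreover, this system has a solution with $m\ge0$.*

The proof is in Section 7. By convexity and (4.2), every solution of (4.5), whatever the sign of $m$, satisfies
$$x\in V(N),\qquad H_S(x,b^S)\le0\quad\text{for all }S\subseteq N.\tag{4.6}$$

The equations for a given $S$ become nearly identical as $\rho\to1$. To obtain estimates that are uniform in $\rho$, we use
$$D_{S,i}(x,m)=\bar H_S+\frac{H_S(x,b^{S,i})-\bar H_S}{1-\rho},\qquad\text{where }\ \bar H_S=\sum_{j\in S}p^S_jH_S(x,b^{S,j}).$$
Since $\sum_ip^S_iD_{S,i}=\bar H_S$, all the $D_{S,i}$ vanish if and only if all the $H_S(x,b^{S,i})$ do.

The next lemma says that, measured in gains, every coalition nearly faces a TU problem with the grand coalition's weights.

**Lemma 4.2.** *Fix $C>0$. Let $\bar x\in P$, $\lambda=\lambda(\bar x)$, $|\eta|\le C$ and $x=\bar x-\varepsilon\eta\mathbf 1$. The following hold as $\delta\to1$, uniformly in $\bar x$, $\eta$ and $\rho$.*

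*(i) On $\{|b|\le C\}$, the supremum norm and the Lipschitz constant of*
$$b\mapsto H_S(x,b)-\big(\lambda\cdot b-v_\lambda(S)-\eta\big)$$
*tend to zero.*

*(ii) Uniformly for $|m|\le C$, we have $D_{S,i}(x,m)=\lambda\cdot d^{S,i}-v_\lambda(S)-\eta+o(1)$.*

*Proof.* Define
$$\omega(t)=\sup\big\{\|\mu-\lambda(\bar x)\|_1:\ \bar x\in P,\ |z-\bar x|\le t,\ \mu\in\partial g(z)\big\}.$$
The correspondence $\partial g$ has a closed graph, takes values in $\Delta$, and is single-valued on the compact set $P$. Hence $\omega(t)\to0$ as $t\to0$. The function $g(z)-\lambda\cdot(z-\bar x)$ vanishes at $\bar x$ and is $\omega(t)$-Lipschitz on $\{|z-\bar x|\le t\}$.

Take $t=\varepsilon(2C+R)$ and $z=\bar x+\varepsilon(b-y-\eta\mathbf 1)$ with $y\in K_S$. Then
$$g(z)/\varepsilon=\lambda\cdot b-\lambda\cdot y-\eta+r_y(b),$$
where $r_y$ is $\omega(t)$-Lipschitz and $|r_y|\le(2C+R)\omega(t)$. The function $\min_y\big(r_y(b)-\lambda\cdot y\big)$ is again $\omega(t)$-Lipschitz, and it lies within $(2C+R)\omega(t)$ of $-v_\lambda(S)$. This proves (i).

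For (ii), the vectors in (4.3) are bounded independently of $\rho$, so (i) applies with a larger constant. It gives $\bar H_S=\lambda\cdot b^S-v_\lambda(S)-\eta+o(1)$. Since $b^{S,i}-b^{S,j}=(1-\rho)(d^{S,i}-d^{S,j})$, the Lipschitz bound gives
$$\frac{H_S(x,b^{S,i})-H_S(x,b^{S,j})}{1-\rho}=\lambda\cdot(d^{S,i}-d^{S,j})+o(1).$$
Average over $j$ with weights $p^S_j$ and add $\bar H_S$. ∎

*Proof of Theorem 3.1.* Part (a) is contained in Proposition 4.1. For (b), let $(x,m)$ solve (4.5) with $m\ge0$. All bounds below are uniform in $\delta$, $\rho$ and the solution.

By (4.4) and (4.6), $0\le x\le R\mathbf 1$. Since every $\theta(S,i)$ is positive, (4.4) bounds $m$, and hence all the vectors in (4.3). Put $\eta=-g(x)/\varepsilon\ge0$. As $g$ is $1$-Lipschitz, the equation $H_N(x,b^{N,i})=0$ gives $\eta\le|b^{N,i}|+R$. Thus $\eta$ is bounded.

The point $\bar x=x+\varepsilon\eta\mathbf 1$ lies in $P$. With $\lambda=\lambda(\bar x)$, Lemma 4.2(ii) and averaging give
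$$\lambda\cdot d^{S,i}=v_\lambda(S)+\eta+o(1),\qquad \lambda\cdot b^S=v_\lambda(S)+\eta+o(1)\qquad(S\neq\emptyset).$$
On the other hand, $\lambda\cdot b^N=\lambda\cdot x=v_\lambda(N)-\varepsilon\eta$. Therefore $\eta=o(1)$, and
$$\lambda_im^S_i=\lambda\cdot\big(d^{S,i}-b^{S\setminus i}\big)=v_\lambda(S)-v_\lambda(S\setminus i)+o(1).$$
So the weighted rents approach the marginal contributions in $v_\lambda$. Comparing (4.4) with (2.1) yields $F(\bar x)=o(1)$. Since $F$ is continuous on the compact set $P$ and $x-\bar x=o(1)$, the distance from $x$ to the zeros of $F$ tends to zero. ∎

## 5. Hodge-Shapley values without transferable utility

Let $w$ be a positive symmetric weight on the edges of the coalition graph. Consider the walk that moves from $S$ to a neighbor $T$ with probability proportional to $w(S,T)$. For a TU game $v$, let $\Phi^w_i(v,T)$ be the expected sum of the increments of $v$ over the steps in which $i$ joins or leaves, as the walk travels from $\emptyset$ until it first reaches $T$.

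This is the Hodge-Shapley value of Lim (2022). Related constructions are due to Faigle and Grabisch (2012) and Stern and Tettenhorst (2019). By Theorem 7.1 of Lim (2022), the function $f=\Phi_i^w(v,\cdot)$ satisfies $f(\emptyset)=0$ and Poisson's equation
$$\mathrm Lf(S):=\sum_{T\sim S}w(S,T)\big(f(S)-f(T)\big)=w(S,S\triangle i)\big(v(S)-v(S\triangle i)\big).\tag{5.1}$$

Along this walk, a player in a monotone game pays when she leaves, and Lim's Remark 4.2 raises the objection that she would not do so willingly. When the presence of others encourages entry, the same grand-coalition value can be reached by bargaining.

**Theorem 5.1.** *Let $\pi:2^N\to(0,\infty)$ satisfy $\pi(S\cup T)\pi(S\cap T)\ge\pi(S)\pi(T)$ for all $S,T$. For adjacent $S,T$, take the heat-bath weight*
$$w(S,T)=\frac{\pi(S)\pi(T)}{\pi(S)+\pi(T)}.$$
*Then there is a departure rule $p$ with $\phi^p(v)=\Phi^w(v,N)$ for every TU game $v$. Under A1–A3, Theorems 3.1 and 3.2 therefore apply to the NTU Hodge-Shapley values, defined by $x\in V(N)$ and $\lambda\circ x=\Phi^w(v_\lambda,N)$ for some $\lambda\gg0$.*

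Constant $\pi$ gives the simple random walk. The proof uses the electrical description of values, as in Lange and Grabisch (2009), and the monotone coupling of Holley (1974).

*Proof.* Let $h(S)$ be the probability that the walk from $S$ reaches $N$ before $\emptyset$. There is $\kappa>0$ such that $\kappa\mathrm Lh$ equals $1$ at $N$, $-1$ at $\emptyset$, and $0$ elsewhere. Thus
$$J(S,i)=\kappa\,w(S\setminus i,S)\big(h(S)-h(S\setminus i)\big),\qquad i\in S,$$
is a unit flow from $\emptyset$ to $N$. Multiply (5.1) by $\kappa h(S)$, sum over $S$, and use the symmetry of $\mathrm L$. This gives
$$\Phi^w_i(v,N)=\sum_{S\ni i}J(S,i)\big(v(S)-v(S\setminus i)\big).$$

We claim that $J>0$. Up to idle steps, the walk can be run as follows. At state $T$, pick $j$ uniformly, and include $j$ if an independent uniform variable is at most $\pi(T\cup j)/\big(\pi(T\cup j)+\pi(T\setminus j)\big)$. Otherwise exclude $j$. This threshold is nondecreasing in $T$, so two copies driven by the same randomness stay ordered.

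Start them at $S\setminus i$ and $S$. If the lower copy reaches $N$ before $\emptyset$, so does the upper one. With positive probability, both copies first admit every player outside $S$ and then drop every player other than $i$. In that event only the upper copy reaches $N$ before $\emptyset$. Hence $h(S)>h(S\setminus i)$.

Set $p_i^S=J(S,i)/\sum_{j\in S}J(S,j)$. Flow conservation and downward induction on $|S|$ give $\theta=J$. ∎

## 6. Conclusion

Under A1–A3, the Shapley NTU value describes the stationary outcomes of bargaining in which exclusion is brief and those present can commit to a draft for the grand coalition. Permanent exclusion leads instead to the consistent value, as Hart and Mas-Colell showed. The choice between these two values can therefore be made by looking at the institution being modeled.

Our theorems do not cover kinks in the grand coalition's frontier, general nonstationary equilibria, or players who return at different dates. Theorem 5.1 concerns the Hodge-Shapley value at the grand coalition only. We also do not know whether a comparable game yields the NTU value of Harsanyi (1963).

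## 7. Proofs of Proposition 4.1 and Theorem 3.2

We first choose $\delta_0$. There is $r>0$ such that every $\mu\in\partial g(z)$ is strictly positive whenever $g(z)=0$ and $z\ge-r\mathbf 1$. Otherwise, since $V(N)$ is bounded above, letting $r\to0$ would produce a point of $P$ that violates A3. Choose $\delta_0$ so that $\varepsilon R\le r$ for $\delta\ge\delta_0$.

For such $\delta$ and any $x\ge0$, we have
$$0\le b\le b',\quad b\ne b',\quad H_S(x,b')\le0\quad\Longrightarrow\quad H_S(x,b)<0.\tag{7.1}$$
To see this, let $y\in K_S$ attain the minimum in $H_S(x,b')$. Put $z=x+\varepsilon(b-y)$ and $z'=x+\varepsilon(b'-y)$. Then $z\ge-r\mathbf 1$ and $g(z)\le g(z')\le0$. If $g(z)=0$, any $\mu\in\partial g(z)$ would give $g(z')\ge\mu\cdot(z'-z)>0$. So $g(z)<0$.

For $x\ge0$, the bound $R$ also gives
$$H_S(x,b)\le0\quad\Longrightarrow\quad b\le B\mathbf 1,\qquad B:=R+R/\varepsilon.\tag{7.2}$$

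*Proof of Proposition 4.1.* **Step 1: every stationary equilibrium solves (4.5).** Let $x$ be its payoff. A player can secure $0$ by always voting no and always proposing $(0,0)$, so $x\ge0$. Every daily payoff lies in the closed convex set $V(N)$, so $x\in V(N)$.

In this step, let $b^S$ denote the expected gain from a round at $S$, and $b^{S,i}$ the expected gain once $i$ has been drawn. Put $b^\emptyset=0$. We will show that these vectors have the form (4.3). By definition, $b^S=\sum_ip_i^Sb^{S,i}$ and $b^N=x$.

A player $j$ can secure $\delta x_j$ by voting no until the next fresh start and proposing $(0,x)$ whenever she is drawn. Hence $b^{S,i}\ge0$. Starting from table $S$, the expected payoff of the day lies in $V(S)$, and the expected continuation payoff lies in $V(N)$. Both are finite, since they are bounded above and their weighted sum is nonnegative. Hence $H_S(x,b^{S,i})\le0$, and so $H_S(x,b^S)\le0$.

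Put $c=\rho b^S+(1-\rho)b^{S\setminus i}$. When $|S|\ge2$, this is the gain after any rejection. Let $c^\circ$ agree with $c$ on $S$ and vanish elsewhere. Then $0\le c^\circ\le c$, and convexity gives $H_S(x,c^\circ)\le H_S(x,c)\le0$. By (7.2), there is $t\ge0$ such that $b^*=c^\circ+te_i$ satisfies $H_S(x,b^*)=0$.

We claim that $b^{S,i}\ge b^*$. For absent players this is nonnegativity. For the other members of $S$, it holds because they can reject.

For the proposer, choose $y\in K_S$ such that $z=x+\varepsilon(b^*-y)$ has $g(z)=0$. Since $z\ge-r\mathbf 1$, the number $\alpha=\min_{\mu\in\partial g(z)}\mu_i$ is positive. The derivative of $g$ at $z$ in the direction $\nu=\alpha\mathbf 1-2e_i$ is at most $-\alpha$. Thus $z+\tau\nu\in V(N)$ for small $\tau>0$.

Consider the proposal $(y,z+\tau\nu)$. Its draft gives each absent player $j$ more than $x_j$, so by backward induction it passes the return vote. Each $j\in S\setminus i$ then gains more than $c_j$, so the proposal is accepted. Letting $\tau\to0$ gives $b_i^{S,i}\ge b_i^*$, which proves the claim.

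Now (7.1) forces $b^{S,i}=b^*$. In particular $b^S\in\mathbb R^S$ for every $S$, so $c=c^\circ$. With $m^S_i=t/(1-\rho)\ge0$, we obtain
$$b^{S,i}=\rho b^S+(1-\rho)\big(b^{S\setminus i}+m_i^Se_i\big).$$
Averaging over $i$ gives (4.3), and (4.5) holds.

**Step 2: every solution with $m\ge0$ is an equilibrium payoff.** By (4.3) and (4.6), we have $x\in V(N)\cap\mathbb R^N_+$ and $b^{S,i}\in\mathbb R^S_+$. Write $c^{S,i}=\rho b^S+(1-\rho)b^{S\setminus i}$, so that
$$b^{S,i}=c^{S,i}+(1-\rho)m_i^Se_i.\tag{7.3}$$
Prescribe the following strategies.

- At $S$, player $i$ proposes a pair $(y,z)$ with gain $b^{S,i}$. Such a pair exists by (4.5), and it has $z_j=x_j$ outside $S$.
- A returning player $j$ accepts a draft $z$ if and only if $z_j\ge x_j$. Write $\hat z=z$ if the draft would pass, and $\hat z=x$ otherwise.
- A player $j\in S\setminus i$ accepts $(y,z)$ if and only if her gain from $(y,\hat z)$ is at least $c^{S,i}_j$.

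These strategies yield gain $b^S$ at $S$, and payoff $x$ at a fresh start. No single change of vote is profitable.

If the proposer deviates and is rejected, she gains $c_i^{S,i}\le b_i^{S,i}$. If her deviation is accepted, its gain $b$ satisfies $H_S(x,b)\le0$ and $b_j\ge b_j^{S,i}$ for all $j\neq i$. Then (7.1) rules out $b_i>b_i^{S,i}$.

It remains to exclude repeated deviations. Fix a player, and let $G^S\ge0$ be the supremum of the improvement in payoff she can obtain from a round at $S$ onwards. It is finite because payoffs are bounded above. She moves at most once in a round and the return vote that follows it. Therefore
$$G^S\le\max\Big\{\delta G^N,\ \rho G^S+(1-\rho)\max_{i\in S}G^{S\setminus i}\Big\},$$
where the second entry is omitted if $|S|=1$. Induction on $|S|$ gives $G^S\le\delta G^N$. Hence every $G^S$ is zero, and the strategies are subgame perfect.

**Step 3: a solution exists.** Consider arbitrary vectors $b^S\in[0,B]^S$ for $S\ne\emptyset$. Put $b^\emptyset=0$ and $x=b^N$, and define $c^{S,i}$ as in Step 2. Let
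$$t^{S,i}=\min\{t\ge0:H_S(x,c^{S,i}+te_i)\ge0\}.$$
This is finite by (7.2). By (7.1), the function $t\mapsto H_S(x,c^{S,i}+te_i)$ on $[0,\infty)$ is negative before $t^{S,i}$ and positive after it. Hence $t^{S,i}$ depends continuously on the vectors $b^S$.

By (7.2), the map
$$b^S\longmapsto\sum_{i\in S}p_i^S\big(c^{S,i}+t^{S,i}e_i\big)$$
sends the product of the boxes $[0,B]^S$ to itself. Brouwer's theorem gives a fixed point. With $m_i^S=t^{S,i}/(1-\rho)$, it satisfies (4.3), and
$$H_S(x,b^{S,i})=\max\{0,H_S(x,c^{S,i})\}.\tag{7.4}$$

Put $\gamma=\max\{0,g(x)/\varepsilon\}$. We show by induction that $H_S(x,b^S)\le\gamma$. This holds for $S=\emptyset$. If it holds for all $S\setminus i$, convexity and (7.4) give
$$H_S(x,b^S)\le\max\big\{0,\ \rho H_S(x,b^S)+(1-\rho)\gamma\big\},$$
which implies it for $S$.

Taking $S=N$ and using (4.2), we get $g(x)/\varepsilon\le\delta\gamma$. So $\gamma=0$. It follows that $H_S(x,c^{S,i})\le0$, and (7.4) gives (4.5). ∎

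*Proof of Theorem 3.2.* We use the standard properties of the Brouwer degree (Deimling, 1985, Chapter 1).

**(a)** In the chart for $P$, take a small closed ball $Q$ centered at $x^*$ that consists of positive vectors and contains no other zero of $F$. The unknowns are $\bar x\in Q$, $\eta\in[-1,1]$, and an array $s=(s_{S,i})$ with entries in $[-1,1]$.

Put $\lambda=\lambda(\bar x)$ and $x=\bar x-\varepsilon\eta\mathbf 1$. Define $m=m(\bar x,\eta,s)$ by the linear system
$$\lambda\cdot d^{S,i}-v_\lambda(S)-\eta=s_{S,i}.$$
The coefficient of $m_i^S$ in this equation is $\lambda_i>0$, and the other unknowns in it belong to smaller coalitions. So $m$ is well defined and continuous, and it does not depend on $\delta$ or $\rho$.

Consider the continuous map
$$\Psi_{\delta,\rho}(\bar x,\eta,s)=\Big(\lambda\circ(x-b^N),\ \big(D_{S,i}(x,m)\big)_{S,i}\Big).$$
Its zeros give solutions of (4.5). By Lemma 4.2, as $\delta\to1$ it converges, uniformly in its arguments and in $\rho$, to
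$$\Psi(\bar x,\eta,s)=\big(\lambda\circ(\bar x-b^N),\ s\big).$$

When $s=0$, we have $\lambda_im^S_i=v_\lambda(S)-v_\lambda(S\setminus i)$ for $|S|\ge2$, and $\lambda_im_i^{\{i\}}=v_\lambda(\{i\})+\eta$. The first component of $\Psi$ is then $F(\bar x)-\eta q$, where $q_i=\theta(\{i\},i)$. Since $\mathbf 1\cdot q=1$, the map $(f,\eta)\mapsto f-\eta q$ is an isomorphism from $\mathbf 1^\perp\times\mathbb R$ onto $\mathbb R^N$.

Replace $s$ by $\tau s$ in the first component of $\Psi$, for $0\le\tau\le1$. This is a homotopy to $(F(\bar x)-\eta q,\ s)$, and its only zero is always $(x^*,0,0)$. Up to sign, the degree of $\Psi$ is therefore the local degree of $F$ at $x^*$, which is nonzero. So $\Psi_{\delta,\rho}$ has a zero for all $\delta$ near $1$ and all $\rho$.

At this zero, (4.6) and convexity give $H_S(x,c^{S,i})\le0=H_S(x,b^{S,i})$. By Lemma 4.2(i), for $\delta$ near $1$ the function $H_S(x,\cdot)$ is strictly increasing in each coordinate on a fixed box containing these vectors. Thus (7.3) gives $m\ge0$, and $x\in\mathcal E(\delta,\rho)$ by Proposition 4.1. Since $Q$ can be arbitrarily small and $|x-\bar x|\le\varepsilon$, part (a) follows.

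**(b)** We first parametrize the set $\Gamma=\{(z,\lambda):g(z)=0,\ \lambda\in\partial g(z)\}$. By Minty (1962), each $\zeta\in\mathbb R^N$ is uniquely of the form $\xi+\lambda$ with $\lambda\in\partial g(\xi)$, and both terms are Lipschitz in $\zeta$. Since $\partial g$ is constant along the direction $\mathbf 1$, the map
$$\zeta\mapsto(z,\lambda)=\big(\xi-g(\xi)\mathbf 1,\ \lambda\big)$$
is a Lipschitz homeomorphism from $\mathbf 1^\perp$ onto $\Gamma$. Its inverse projects $z+\lambda$ onto $\mathbf 1^\perp$. Let $\Omega\subseteq\mathbf 1^\perp$ be the open set on which $\lambda\gg0$.

For $\lambda\gg0$, define $A_\lambda:\mathbb R^N\to\mathbf 1^\perp$ by
$$A_\lambda u=\lambda\circ u-(\lambda\cdot u)\,p^N.$$
Its kernel is spanned by the positive vector $(p_i^N/\lambda_i)_i$, so $A_\lambda$ restricts to an automorphism of $\mathbf 1^\perp$. For $(\zeta,\sigma)\in\Omega\times\mathbb R$, let $U(\zeta,\sigma)$ be the unique vector $u$ with
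$$\mathbf 1\cdot u=\sigma,\qquad A_\lambda u=\phi^p(v_\lambda)-\lambda\circ z.$$
The map $U$ is locally Lipschitz between spaces of dimension $n$. By Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3), almost every $u$ has the property that $U$ is differentiable, with invertible derivative, at every preimage of $u$.

Fix such a $u\gg0$ for which $V^u$ satisfies A3. Passing from $V$ to $V^u$ adds $\lambda\cdot u$ to $v_\lambda(N)$, and hence adds $(\lambda\cdot u)p^N$ to $\phi^p(v_\lambda)$. Every $p$-value of $V^u$ is therefore positive. By A3, the map $\zeta\mapsto z+u$ parametrizes the frontier of $V^u(N)$ homeomorphically near each value. In this parameter, the map (2.2) for $V^u$ is
$$\lambda\circ(z+u)-\phi^p(v_\lambda)-(\lambda\cdot u)p^N=A_\lambda\big(u-U(\zeta,\mathbf 1\cdot u)\big).\tag{7.5}$$

At a zero of (7.5), the point $(\zeta,\mathbf 1\cdot u)$ is a preimage of $u$. Since $\mathbf 1\cdot U=\sigma$, the derivative $\partial_\zeta U$ there is an automorphism of $\mathbf 1^\perp$. As $A_\lambda$ is continuous in $\zeta$, the map (7.5) is differentiable at this zero, with invertible derivative $-A_\lambda\partial_\zeta U$.

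Each $p$-value of $V^u$ is thus isolated and has local degree $\pm1$. The values form a compact set, so there are finitely many. Hausdorff convergence follows from part (a) and Theorem 3.1. ∎
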